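\documentclass[english]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Coherence Helps: Instance-Optimal Adaptive Sampling\\ for Noisy Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive sampling is usually proposed as a way to make coherent matrices as easy to complete as incoherent ones. We show that, with noisy entries, it can make them much easier, and we determine the gain for every low-rank matrix. Suppose that a rank-$r$ matrix $M\in\R^{n\times n}$ is accessed through $m$ entry queries, each with independent Gaussian noise of variance $\sigma^2$. Uniform sampling incurs a squared Frobenius error of order at least $\sigma^2rn^3/m$. We prove that the locally minimax error of adaptive sampling is, up to logarithmic factors, $\sigma^2n^2\alpha(M)/m$. Here $\alpha(M)$ is the value of an A-optimal design problem on the singular vectors of $M$. It ranges from $rn$ down to $rn/\eta$, where $\eta$ is the coherence, and it is not determined by the leverage scores. The upper bound is attained by a polynomial-time algorithm that knows only $r$, $\sigma$ and a bound on $\eta$. It requires no assumption on the condition number or the signal-to-noise ratio. For $\eta\le n/r^2$ it applies once $m$ exceeds $rn+r^2\eta^2$ by logarithmic factors, and this threshold is also optimal. The lower bound holds around every matrix, even for algorithms that are told the center of the neighborhood.
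\end{abstract}

\section{Introduction}

In \emph{noisy matrix completion}, we wish to estimate a matrix $M\in\R^{n\times n}$ of rank $r$ from noisy observations of its entries. A \emph{query} at $(i,j)$ returns $M[i,j]+\sigma g$, where $g$ is a fresh standard Gaussian variable. We may make $m$ queries. Each position may depend on the earlier answers and, as in the usual model of sampling with replacement \cite{KLT,NW}, positions may repeat.

Let $M=U\Sigma V^*$ be the skinny SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The \emph{leverage scores} and the \emph{coherence} of $M$ are
\[
\mu_i=\frac nr\|U[i,:]\|_2^2,\qquad \nu_j=\frac nr\|V[j,:]\|_2^2,\qquad
\eta(M)=\max_i\mu_i\vee\max_j\nu_j\in\Big[1,\frac nr\Big].
\]
Without noise, uniform sampling completes $M$ from about $\eta(M)rn$ entries, and sampling in proportion to $\mu_i+\nu_j$ completes it from about $rn$ entries \cite{CBSW}. The scores are rarely known, so Eftekhari, Wakin and Ward \cite{EWW} analyzed an algorithm, $\mathrm{MC}^2$, that estimates them from a first batch of samples. They proved that it improves on uniform sampling for well-conditioned matrices with a few large scores. They left noise to future work, and asked whether the dependence on the condition number could be reduced.

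Behind this line of work is a more general question: \emph{for a given matrix, how much can be gained by choosing where to look?} With noise, the standard benchmark is
\begin{equation}\label{eq:uniform}
\|\wh M-M\|_F^2\approx \sigma^2\,\frac{rn^3}{m},
\end{equation}
the error of uniform sampling on incoherent matrices \cite{KLT,NW,CCFMY}. One might take the goal of adaptive sampling to be the extension of \eqref{eq:uniform} to coherent matrices. A rank-one example suggests that more is possible. If $M=xv^*$ and the unit vector $v$ were known, we could spend all $m/n$ queries of each row in a single column $j$. The total error would be $\sigma^2n^3/(\nu_jm)$, so a large leverage score would \emph{divide} the error.

For general $r$, the same reasoning leads to a classical problem of experimental design. If $V$ were known and each row spent a fraction $w_j$ of its queries in column $j$, least squares would have total error $(\sigma^2n^2/m)\tr(V^*WV)^{-1}$, where $W=\operatorname{diag}(w)$. We therefore define
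\begin{equation}\label{eq:alpha}
\alpha(V)=\min_{w\ge0,\ \sum_jw_j=1}\tr\,(V^*WV)^{-1},\qquad \alpha(M)=\alpha(U)\vee\alpha(V).
\end{equation}
A minimizer is called an \emph{A-optimal design}. It depends on the singular vectors, which are what we are trying to estimate.

\subsection{Our contributions}

We show that not knowing the singular vectors costs only logarithmic factors. The optimal error of adaptive sampling at $M$ is
\begin{equation}\label{eq:rate}
\|\wh M-M\|_F^2\approx\sigma^2\,\frac{n^2\alpha(M)}{m}.
\end{equation}
\begin{enumerate}
\item Theorem~\ref{thm:main} gives a polynomial-time algorithm, which we call AMC (A-optimal matrix completion), that attains \eqref{eq:rate} for every matrix of every rank. The singular values of $M$ appear neither in the error nor in the required number of queries.
\item Theorem~\ref{thm:lower} shows that no adaptive algorithm improves on \eqref{eq:rate} throughout a small neighborhood of any matrix. This local minimax property is what we mean by instance optimality.
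\item Corollary~\ref{cor:hub} exhibits matrices with a few large leverage scores on which AMC improves on \eqref{eq:uniform} by the full factor $\eta(M)$. For $\eta(M)\le\sqrt{n/r}$, leveraged sampling gains at most a constant on these matrices, even when it is given their scores.
\end{enumerate}

The main difficulty is that \eqref{eq:rate} is informative even when $\|M\|_F^2$ is far below \eqref{eq:uniform}. In that range we cannot begin with a uniform pilot estimate of $U$ and $V$. AMC instead searches at many levels of precision, inspecting many entries coarsely and a few entries accurately. It first finds a small weighted submatrix that represents $M$. It then improves the design through multiplicative updates, each of which costs little unless it changes the design substantially.

\paragraph{Organization}
Section~\ref{sec:review} collects background. Section~\ref{sec:alg} describes AMC, with guarantees in Section~\ref{sec:theory} and proofs in Section~\ref{sec:proofs}. Section~\ref{sec:related} discusses earlier work.

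\section{Designs and Sampling: A Brief Review}\label{sec:review}

Throughout, $n\ge2$ and $\|\cdot\|$ is the operator or Euclidean norm. For a nonnegative weight vector $a$, we write $|a|=\sum_ia_i$ and use the corresponding capital letter $A=\operatorname{diag}(a)$. For positive semidefinite matrices, $P\approx_\gamma Q$ means $\gamma^{-1}Q\preceq P\preceq\gamma Q$. We begin with two classical facts \cite{Elf,Puk}.

\begin{prop}[A-optimal designs]\label{prop:design}
We have $r^2\le rn/\eta(M)\le\alpha(V)\le rn$. If $w$ is optimal in \eqref{eq:alpha} and $H=V^*WV$, then
\begin{equation}\label{eq:equiv}
\|V[j,:]H^{-1}\|^2\le\alpha(V)\quad\text{for all }j.
\end{equation}
The same statements hold for $U$.
\end{prop}

Indeed, the uniform design has value $rn$, while every design has $\tr H\le\eta(M)r/n$ and $\tr H^{-1}\ge r^2/\tr H$. Inequality \eqref{eq:equiv} says that moving mass toward $j$ does not decrease the objective to first order.

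A \emph{sample with probabilities $p_i$} is a vector $a$ of independent coordinates, with $a_i=1/p_i$ with probability $p_i$ and $a_i=0$ otherwise. In particular $\E a_i\le1$. The next statement is a standard consequence of the scalar and matrix Chernoff bounds \cite{Tropp}.

\begin{prop}[Leverage score sampling]\label{prop:sampling}
Let $X$ have at most $n$ columns, let $\Lambda\succeq0$, and let $a$ be a sample with probabilities
$p_i\ge\min\{1,\,K\,X[i,:](X^*X+\Lambda)^\dagger X[i,:]^*\}$.
Except with probability $3ne^{-K/12}$, we have $X^*AX+\Lambda\approx_2X^*X+\Lambda$, and $a$ has at most $2\sum_ip_i+K$ nonzero coordinates.
\end{prop}

\begin{prop}[Gaussian estimates]\label{prop:gauss}
A $k\times l$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt l+t$ except with probability $e^{-t^2/2}$. If $\xi$ is a centered Gaussian vector with covariance $\Gamma\ne0$, then for every fixed vector $x$,
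\[
\Pr(\|\xi\|^2>K\tr\Gamma)\le2e^{-K/4},\qquad \Pr(\|\xi-x\|^2\le\delta\tr\Gamma)\le\sqrt{e\delta}.
\]
\end{prop}

The matrix bound is in \cite{DS}. The vector bounds follow from the moment generating function of $\|\xi\|^2$, after Anderson's inequality \cite{And} reduces the second one to $x=0$.

Finally, we measure how well the rows of $X$ predict the rows of $T$ by the ridge regression value
\begin{equation}\label{eq:Phi}
\Phi(T,X)=\min_P\big\{\|T-PX\|_F^2+\|P\|_F^2\big\}=\tr\big(T(I+X^*X)^{-1}T^*\big).
\end{equation}
This quantity is linear and nondecreasing in $T^*T$, nonincreasing in $X^*X$, and at most $\|T\|_F^2$. It is stable under noise, because
\begin{equation}\label{eq:stable}
\|X-\wh X\|^2\le\lambda\quad\Longrightarrow\quad X^*X+\lambda I\approx_3\wh X^*\wh X+\lambda I.
\end{equation}

\section{AMC: An Adaptive Algorithm for Noisy Matrix Completion}\label{sec:alg}

The algorithm is given $r$, $\sigma>0$, the budget $m$, and a number $\eta\in[\eta(M),n/r]$. The choice $\eta=n/r$ is always valid. Put
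\begin{equation}\label{eq:m0}
m_0=\begin{cases}rn+r^2\eta^2,&\eta\le n/r^2,\\ \eta rn,&\eta>n/r^2.\end{cases}
\end{equation}
Let $L=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large universal constant, and set
\[
s=rL^6,\qquad p_0=\min\{1,L\eta r/n\}.
\]
We write $x\lesssim y$ if $x\le L^{O(1)}y$, so this notation hides logarithmic factors. An event is \emph{likely} if it fails with probability $O(1/L)$. All $O(\cdot)$ constants are universal. By Markov's inequality, a nonnegative random variable $x$ likely satisfies $x\lesssim\E x$.

It is convenient to allow fractional queries. A \emph{reading} of an entry with \emph{precision} $\pi>0$ returns that entry plus independent $N(0,1/\pi)$ noise. The \emph{charge} of a procedure is the sum of the precisions of its readings.

\begin{lem}[Fractional queries]\label{lem:fraction}
An adaptive procedure that has charge $\Pi$ and touches $q$ distinct entries can be simulated exactly with at most $q+\sigma^2\Pi$ queries.
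\end{lem}

To \emph{read $A^{1/2}MB^{1/2}$ with variance $v$}, we read each entry with $a_ib_j>0$ with precision $a_ib_j/v$, and multiply the result by $\sqrt{a_ib_j}$. This returns $A^{1/2}MB^{1/2}$ plus independent $N(0,v)$ noise on those entries, and its charge is $|a||b|/v$.

Figure~\ref{fig:alg} describes one run of AMC in units in which a charge of about $n^2$ is affordable. In these units, the target error is $\alpha(M)$. The full algorithm rescales the answers to these units, performs $L$ independent runs, and selects a central output, as specified in Section~\ref{sec:pfmain}.

\begin{figure}[t!]
\begin{center}
\fbox{\begin{minipage}{0.96\columnwidth}
\textbf{Input:} $r$, $\eta$, and access to readings of $M$. \qquad\textbf{Output:} an estimate $\wh M$.

\medskip
\textbf{Phase 1 (Sketching).} Compute the weights $a,b$ of Lemma~\ref{lem:sketch}.

\medskip
\textbf{Phase 2 (Learning the designs).}
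\begin{enumerate}
\item If $\eta\le n/r^2$, set $d=b$. Otherwise draw independent $u_j$ uniformly from $(0,1)$ and set $d_j=\mathbf 1\{u_j\le p_0\}/(u_j\vee n^{-1})$. Let $N$ consist of the $n_0$ columns of $MD^{1/2}$ with $d_j>0$, and let $\mathcal C=\{c\in[0,1]^{n_0}:|c|\le s\}$.
\item Read $A^{1/2}N$ with variance $1$, obtaining $\wh G$. Set $w_i=1/n$ for all $i$. Maintain a reading $\wh X$ of $W^{1/2}N$ with variance $1/(nL)$, reading row $i$ afresh whenever $w_i$ changes.
\item Repeat $2n$ times:
\begin{enumerate}
\item Find $c\in\mathcal C$ at which $\wh\varphi(c)=\Phi(\wh GC^{1/2},\wh XC^{1/2})$ is at least half of its maximum. Set $Y=0$ if $\wh\varphi(c)=0$, and otherwise
\[
Y=\wh\varphi(c)^{-1/2}\big(I+C^{1/2}\wh X^*\wh XC^{1/2}\big)^{-1}C^{1/2}\wh G^*.
\]
\item Draw $\theta$ uniformly from $[1,2n+1]$. Read $N$ with variance $\theta/L$, obtaining $\wh N$. Double $w_i$ for each $i$ with $\|\wh N[i,:]C^{1/2}Y\|^2\ge\theta/4$.
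\end{enumerate}
\item Let $\wh\tau_i=\wh X[i,:](I+\wh X^*\wh X)^{-1}\wh X[i,:]^*$. Multiply $w$ coordinatewise by a sample with probabilities $\min\{1,6L(\wh\tau_i+n_0/n)\}$. The result is the row design $\wt w$.
\end{enumerate}
Apply the same steps to $M^*$, with $a$ and $b$ exchanged, to obtain a column design.

\medskip
\textbf{Phase 3 (Matrix completion).}
\begin{enumerate}
\item Read $\wt W^{1/2}M$ with variance $1/(nL)$, and let $\wh V\in\R^{n\times r}$ hold the leading right singular vectors of the result. Obtain $\wh U$ from the column design in the same way.
\item Draw independent samples $a',b'$ with probabilities $\min\{1,L\|\wh U[i,:]\|^2\}$ and $\min\{1,L\|\wh V[j,:]\|^2\}$. Read $A'^{1/2}MB'^{1/2}$ with variance $1$, obtaining $Q$. Return
\[
\wh M=\wh U\,(A'^{1/2}\wh U)^\dagger\,Q\,(\wh V^*B'^{1/2})^\dagger\,\wh V^*.
\]
\end{enumerate}
\end{minipage}}
\end{center}
\caption{One run of AMC.\label{fig:alg}}
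\end{figure}

\subsection{Theoretical guarantees}\label{sec:theory}

The first ingredient finds about $r$ weighted rows and columns that dominate $M$, up to an additive error that we can afford.

\begin{lem}[Sketching from noisy entries]\label{lem:sketch}
There is a procedure that returns weights $a,b$ with $\E a_i\le1$ and $\E b_j\le1$ for all $i,j$, and for which the following is likely. It has charge $\lesssim n^2$ and touches $\lesssim r^2\eta^2$ entries, each of $a,b$ has at most $s$ nonzero coordinates, and
\begin{equation}\label{eq:sketch}
M^*M\preceq4M^*AM+4rVV^*,\qquad MM^*\preceq4MBM^*+4rUU^*.
\end{equation}
\end{lem}

The second ingredient competes with the A-optimal design. Directions with tiny singular values cannot be detected, so the learned design need not be good for them. The functional $\Phi$ discounts these directions.

\begin{lem}[Learning a design]\label{lem:design}
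It is likely that Phase 2 has charge $\lesssim n^2$, touches $\lesssim m_0$ entries, and returns a row design $\wt w$ that has $\lesssim m_0/n$ nonzero coordinates and satisfies
\[
|\wt w|\lesssim1,\qquad\Phi(M,\wt W^{1/2}M)\lesssim\alpha(U).
\]
The same holds for the column design, with $M^*$ and $\alpha(V)$.
\end{lem}

These two lemmas lead to our main result.

\begin{thm}[Main result]\label{thm:main}
There is a universal constant $C_1$ with the following property. Let $M\in\R^{n\times n}$ be any matrix of rank $r$, let $\eta\in[\eta(M),n/r]$, and let $\sigma>0$. If $m\ge m_0(C_1\log n)^{C_1}$, then AMC makes at most $m$ queries and, except with probability $n^{-10}$,
\[
\|\wh M-M\|_F^2\le(C_1\log n)^{C_1}\cdot\frac{\sigma^2n^2\alpha(M)}{m}.
\]
Apart from summing the answers, its expected running time is polynomial in $n$ and $\log(2+\sigma_1\sqrt m/\sigma)$, counting real arithmetic operations, random draws and SVDs.
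\end{thm}

The next theorem shows that this error cannot be improved near any matrix. It also quantifies the loss from fixing the positions in advance.

\begin{thm}[Lower bounds at every matrix]\label{thm:lower}
Let $M$ be any matrix of rank $r$. Consider an algorithm that makes $m$ queries and may depend on $M$, in either of the following cases.
\begin{enumerate}
\item[(a)] The algorithm is adaptive. Set $\varepsilon^2=\sigma^2n^2\alpha(M)/m$.
\item[(b)] The positions $(i_t,j_t)$ are chosen, possibly at random, before any answer is seen, and $\frac1m\sum_t\E\,\nu_{j_t}\le\bar\nu$ for some $\bar\nu>0$, where $\nu_j$ are the scores of $M$. Set $\varepsilon^2=\sigma^2rn^3/(\bar\nu m)$.
\end{enumerate}
Then there is a matrix $M'$ of rank at most $r$, with $\|M'-M\|_F\le3\varepsilon$, such that the algorithm applied to $M'$ satisfies
\[
\Pr\big(\|\wh M-M'\|_F^2\ge\varepsilon^2/4400\big)\ge\tfrac12.
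\]
If $\sigma_r\ge6\varepsilon$, then $M'$ can also be taken to have rank $r$, with $\alpha(M')\le18\alpha(M)$ and $\eta(M')\le8\eta(M)+\log(20n)$.
\end{thm}

For uniform sampling, part (b) applies with $\bar\nu=1$. By averaging, it applies with $\bar\nu=1$ to any fixed nonadaptive scheme once the columns of $M$ are suitably permuted. For sampling in proportion to $\mu_i+\nu_j$, it applies with
\begin{equation}\label{eq:nubar}
\bar\nu=\frac12\Big(1+\frac1n\sum_j\nu_j^2\Big).
\end{equation}

\begin{cor}[Coherence divides the error]\label{cor:hub}
Suppose that each of $U$ and $V$ has $r$ mutually orthogonal rows with leverage score $\eta=\eta(M)$. Then $\alpha(M)=rn/\eta$, so under the conditions of Theorem~\ref{thm:main}, AMC has squared error $\lesssim\sigma^2rn^3/(\eta m)$. If also $\sum_j\nu_j^2\le3n$, then both uniform and leveraged sampling obey the lower bound of Theorem~\ref{thm:lower} with $\varepsilon^2=\sigma^2rn^3/(2m)$.
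\end{cor}

For an example, let $2\le\eta\le\sqrt{n/r}$. Let the first $r$ rows of $U=V$ form $\sqrt{\eta r/n}\,I_r$, and let the other rows have equal norms. Their scores are at most $2$, so both hypotheses hold. With $\eta=\sqrt{n/r}$ and $r\le n^{1/3}$ we have $m_0=2rn$. Thus AMC applies from a nearly linear number of queries onward, and it improves on leveraged sampling by a factor of $\sqrt{n/r}$, up to logarithms.

Finally, a minimum budget is unavoidable.

\begin{prop}\label{prop:budget}
Let $4\le\eta\le n/r$, and suppose that $m<rn$ or $m\le r^2\eta^2/256$. For every adaptive algorithm and every $\rho>0$, there is a rank-$r$ matrix with $\eta(M)\le\eta$ on which $\|\wh M-M\|_F>\rho$ with probability at least $1/2$.
\end{prop}

We add three comments on these results.
\begin{itemize}
\item \emph{Leverage scores do not determine the rate.} In the example above, take $r\ge2$ and $\eta r^2<n$. Make the first $r$ rows parallel to the first coordinate vector while keeping all row norms unchanged. This is possible because any positive definite $r\times r$ matrix is a sum of $n-r\ge r$ rank-one matrices of equal trace. Every design now has $\sum_{k\ge2}H[k,k]\le2r/n$. Hence $\alpha(M)\ge rn/8$, in place of $rn/\eta$.
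\item \emph{Adaptivity does not help for incoherent matrices.} If $\eta(M)=O(1)$, then $\alpha(M)$ has order $rn$, and Theorem~\ref{thm:lower}(a) gives \eqref{eq:uniform}.
\item \emph{Limitations.} We assume exact low rank and Gaussian noise of known variance, independent across repeated queries. AMC uses many rounds of adaptivity, and our logarithmic exponents are large. The error is optimal up to logarithms for every $\eta$, but we prove that the threshold $m_0$ is optimal only for $\eta\le n/r^2$. For larger $\eta$, it is the usual budget of uniform completion.
\end{itemize}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Proof of Lemma~\ref{lem:fraction}}

\begin{proof}
Attach to each entry a process $S(t)=tM[i,j]+\sigma\beta(t)$, with independent Brownian motions $\beta$. Its increments over consecutive unit intervals are distributed as queries. Given its values at the integers, the path is filled in by Brownian bridges whose law does not involve $M$. A simulator can therefore generate $S$ at any required times in $[0,t]$ from $\lceil t\rceil$ queries.

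To answer a reading with precision $\pi$, return the increment over the next unused interval of length $\sigma^2\pi$, divided by that length. This has mean $M[i,j]$ and variance $1/\pi$, and its noise is independent of everything returned earlier. Rounding up costs at most one query per touched entry.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:sketch}}

We first describe two subroutines. Let $K\ge L$ be an integer. An error probability of the form $(nK)^{O(1)}e^{-\Omega(K)}$ is $O(K^{-2})$, and we call it \emph{negligible}.

\paragraph{A norm test.}
Let $y\in\R^l$ with $l\le n$. Repeat the following $K$ times independently. Draw $u_j$ uniformly from $(0,1)$, set $h_j=(u_j\vee n^{-1})/K$, and observe each $y_j$ with centered Gaussian noise of variance at most $h_j/K$. Raise an alarm if the square of some observation is at least $h_j/4$. The test \emph{fires} if all $K$ repetitions raise an alarm.

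Except with negligible probability,
\begin{equation}\label{eq:test}
\text{the test fires if }\|y\|^2\ge\tfrac12,\text{ and does not fire if }\|y\|^2\le K^{-2}.
\end{equation}
To see this, we may assume that each noise term has square at most $h_j/16$. Coordinate $j$ then raises an alarm if $y_j^2\ge h_j$, and does not if $y_j^2<h_j/16$. Suppose $\|y\|^2\ge1/2$. Coordinates with $Ky_j^2<1/n$ contribute at most $1$ to $K\|y\|^2$, and every other coordinate has $y_j^2\ge h_j$ with probability $\min\{1,Ky_j^2\}$. So a repetition contains no such coordinate with probability at most $e^{1-K/2}$. If instead $\|y\|^2\le K^{-2}$, a repetition contains a coordinate with $y_j^2\ge h_j/16$ with probability at most $16/K\le1/e$. All $K$ repetitions do so with probability at most $e^{-K}$. This proves \eqref{eq:test}.

The precisions $K/h_j$, summed over all coordinates and repetitions, have expectation $K^3l(1+\log n)\le K^4l$.

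\paragraph{Sampling by trials.}
Let $\Theta=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Suppose that for each index $i$ and each $\theta\in\Theta$ we have a randomized trial, which either fires or does not. The trials may be dependent. Let $\theta_i$ be the least $\theta$ for which trial $(i,\theta)$ fires, with $\theta_i=\max\Theta$ if none does, and put $p_i=1/\theta_i$. Suppose that, for some numbers $q_i,\bar q_i\ge0$,
\begin{equation}\label{eq:trial}
\text{trial }(i,\theta)\text{ fires if }\theta q_i\ge\tfrac12,\text{ and does not fire if }\theta\bar q_i<1.
\end{equation}
Considering the trials at $\theta_i/2$ and $\theta_i$ gives
\begin{equation}\label{eq:probs}
\min\{1,q_i\}\le p_i\le\bar q_i+1/n.
\end{equation}
We can draw a sample with probabilities $p_i$ while \emph{performing trial $(i,\theta)$ only with probability $1/\theta$}. Draw an independent uniform $u_i\in(0,1)$ and perform the trials with $\theta\le1/u_i$. Their outcomes determine whether $\theta_i\le1/u_i$, and if so they determine $\theta_i$. Give $i$ the weight $\theta_i$ in that case, and $0$ otherwise. In the analysis we condition on the outcomes of all trials, whether performed or not. These outcomes are independent of the $u_i$.

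\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
\emph{Step 1: restriction to a submatrix.}
Draw samples $a^0,b^0$ with all probabilities equal to $p_0$. By Proposition~\ref{prop:sampling}, it is likely that
\begin{equation}\label{eq:restrict}
U^*A^0U\approx_2I,\qquad V^*B^0V\approx_2I,
\end{equation}
and that the supports have sizes $k,l=O(np_0)$. Let $X$ be the $k\times l$ matrix $(A^0)^{1/2}M(B^0)^{1/2}$ restricted to these supports. We touch only these $kl\lesssim r^2\eta^2$ entries. In Steps 2--6, charges refer to readings of $X$. They must be multiplied by $p_0^{-2}$ to give charges for $M$, so it suffices to spend $\lesssim kl$.

\medskip\emph{Step 2: a decreasing ridge.}
Let $U_X,V_X$ hold the singular vectors of $X$, which has rank at most $r$. Put $\lambda_t=2^tr$ and $K_t=(t+1)L$. Call weights $(a,b)$ on the rows and columns of $X$ \emph{$t$-good} if:
\begin{enumerate}
\item[(i)] each has at most $rK_t^6$ nonzero coordinates;
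\item[(ii)] $|a|\le K_t^2k$, $|b|\le K_t^2l$, and $\tr(U_X^*AU_X)\vee\tr(V_X^*BV_X)\le K_t^2r$;
\item[(iii)] $X^*AX+\lambda_tI\approx_2X^*X+\lambda_tI$ and $XBX^*+\lambda_tI\approx_2XX^*+\lambda_tI$.
\end{enumerate}
Read $X$ with variance $1$, obtaining $X'$. Let $t_0$ be the least integer with $2^{t_0}\ge(\|X'\|_F+nL)^2$. It is likely that $\|X\|^2\le\lambda_{t_0}$, in which case $(0,0)$ is $t_0$-good.

We show that a $(t+1)$-good pair can be turned into a $t$-good pair at charge $K_t^{O(1)}2^{-t}kl$, except with probability $O(K_t^{-2})$. We construct the new row weights. The new column weights are constructed from the same old pair by transposition.

Write $K=K_t$, $\lambda=\lambda_t$, $v=\lambda/(rK^{10})$ and $R=A^{1/2}X$. Since $\lambda_{t+1}=2\lambda$, property (iii) gives
\begin{equation}\label{eq:old}
R^*R+\lambda I\approx_4X^*X+\lambda I,\qquad XX^*\preceq4XBX^*+4\lambda U_XU_X^*.
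\end{equation}
In Steps 3--5, each vector or matrix read with variance $v$ involves $O(rK^6)$ rows and columns. By Proposition~\ref{prop:gauss}, outside a negligible event, each such reading has noise $\xi$ with
\begin{equation}\label{eq:smallnoise}
\|\xi\|^2=O(rK^7v)=O(\lambda K^{-3}).
\end{equation}

\medskip\emph{Step 3: extra columns for $R$.}
Read $RB^{1/2}$ with variance $v$, obtaining $G_0$, and let $J_0=G_0G_0^*+\lambda I$. By \eqref{eq:stable}, $J_0\approx_3RBR^*+\lambda I$. Put $q_j=K\,R[:,j]^*J_0^{-1}R[:,j]$. Using \eqref{eq:old} and $\operatorname{rank}R\le r$,
\[
\sum_jq_j\le4K\tr(J_0^{-1}RBR^*)+4K\tr(U_X^*AU_X)=O(K^3r).
\]
In trial $(j,\theta)$, read $\sqrt\theta R[:,j]$ with variance $v$, obtaining $x'$, and fire if $Kx'^*J_0^{-1}x'\ge1/4$. By \eqref{eq:smallnoise}, the square root of this statistic is within $0.1$ of $\sqrt{\theta q_j}$. Hence \eqref{eq:trial} holds with $\bar q_j=7q_j$.

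Let $b'$ be the resulting sample, and put $\bar b=b+b'$. By \eqref{eq:probs} and Proposition~\ref{prop:sampling}, applied to $R^*$ with $\Lambda=J_0$, the sample $b'$ has $O(K^3r)$ nonzero coordinates and
\begin{equation}\label{eq:extra}
R\bar BR^*+\lambda I\succeq\tfrac13(RB'R^*+J_0)\succeq\tfrac16(RR^*+\lambda I).
\end{equation}
By (ii) and Markov's inequality, we also have $|\bar b|=O(K^2l)$ and $\tr(V_X^*\bar BV_X)=O(K^2r)$, except with probability $O(K^{-2})$.

\medskip\emph{Step 4: regression on the rows of $R$.}
Read $R\bar B^{1/2}$ with variance $v$, obtaining $G$. Set $J=GG^*+\lambda I$ and $F=G^*J^{-1}$. For a matrix or row vector $Z$, write $\|Z\|_R^2=\lambda\|Z\|_F^2+\|ZR\|_F^2$. By \eqref{eq:stable} and \eqref{eq:extra}, $RR^*+\lambda I\preceq18J$. Therefore, for all $T$ and $Z$,
\begin{equation}\label{eq:Fbound}
\|TF\|_R^2\le18\|T\|_F^2,\qquad\|\lambda ZJ^{-1}\|_R^2\le18\lambda\|Z\|_F^2.
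\end{equation}
Let $Z_1=X\bar B^{1/2}F$ and define
\[
\rho_i=\|Z_1[i,:]\|^2+\lambda^{-1}\|X[i,:]-Z_1[i,:]R\|^2.
\]
We claim that $\sum_i\rho_i=O(K^2r)$. Compare $Z_1$ with the exact ridge solution $Z_0=XR^*(RR^*+\lambda I)^{-1}$, whose residual is $E=X-Z_0R$. By \eqref{eq:old},
\[
\lambda Z_0Z_0^*+EE^*=\lambda X(R^*R+\lambda I)^{-1}X^*\preceq4\lambda U_XU_X^*.
\]
Thus $\lambda\|Z_0\|_F^2+\|E\|_F^2\le4\lambda r$ and $\|E\|^2\le4\lambda$. The rows of $E$ lie in the row space of $X$, so
\[
\|E\bar B^{1/2}\|_F^2\le4\lambda\tr(V_X^*\bar BV_X)=O(\lambda K^2r).
\]
Since $GF=I-\lambda J^{-1}$,
\[
Z_1-Z_0=-\lambda Z_0J^{-1}+\big(Z_0(R\bar B^{1/2}-G)+E\bar B^{1/2}\big)F.
\]
Now \eqref{eq:smallnoise} and \eqref{eq:Fbound} give $\|Z_1-Z_0\|_R^2=O(\lambda K^2r)$. The claim follows from $\lambda\sum_i\rho_i\le8\lambda r+2\|Z_1-Z_0\|_R^2$.

\medskip\emph{Step 5: the new rows.}
In trial $(i,\theta)$, let $x=\sqrt{8K\theta}\,X[i,:]$. Read $x\bar B^{1/2}$ with variance $v$, with noise $\xi$, and set
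\[
z=(x\bar B^{1/2}+\xi)F,\qquad y=\lambda^{-1/2}(x-zR).
\]
Fire if $\|z\|^2\ge1/2$. Otherwise, fire if the norm test fires on $y$. To observe $y_j$ with variance at most $h_j/K$, we read $x_j$ and $R[:,j]$ with variance $\lambda h_j/(2K)$. The thresholds $h_j$ and these readings of $R$ are \emph{shared by all trials} of this step. They are independent of every $z$, so by a union bound \eqref{eq:test} holds for all trials outside a negligible event.

Let $\tau_i=X[i,:](X^*X+\lambda I)^{-1}X[i,:]^*$. Minimizing over $z$ and using \eqref{eq:old} gives
\[
\|z\|^2+\|y\|^2\ge x(R^*R+\lambda I)^{-1}x^*\ge2K\theta\tau_i.
\]
In the other direction, \eqref{eq:Fbound} and \eqref{eq:smallnoise} give
\[
\|z\|^2+\|y\|^2\le16K\theta\rho_i+36\|\xi\|^2/\lambda\le16K\theta\rho_i+\tfrac12K^{-2}.
\]
So \eqref{eq:trial} holds with $q_i=K\tau_i$ and $\bar q_i=32K^3\rho_i$, and $\sum_i\bar q_i=O(K^5r)$. Take the resulting sample as the new row weights. Properties (i) and (iii) follow from \eqref{eq:probs} and Proposition~\ref{prop:sampling}, and property (ii) follows from Markov's inequality. The total failure probability is $O(K^{-2})$.

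\medskip\emph{Step 6: the charge.}
We have $1/v=K^{10}2^{-t}$ and $1/\lambda\le2^{-t}$. The readings $G_0$ and $G$, and the shared readings of $R$, have expected charge $K^{O(1)}2^{-t}kl$. Beyond these, a trial at level $\theta$ has expected charge $K^{O(1)}2^{-t}\theta k$ in Step 3 and $K^{O(1)}2^{-t}\theta l$ in Step 5. It is performed with probability $1/\theta$, and $|\Theta|\le K$. Summing over the trials and applying Markov's inequality proves the assertion made in Step 2.

Now apply this construction for $t=t_0-1,\dots,0$. Whatever the value of $t_0$,
\[
\sum_tK_t^{O(1)}2^{-t}\lesssim1,\qquad\sum_tK_t^{-2}=O(L^{-2}).
\]
So it is likely that we reach a $0$-good pair at charge $\lesssim kl$. This summability is the reason that the size of $\sigma_1$ does not affect the number of queries.

\medskip\emph{Step 7: returning to $M$.}
Let the output $a,b$ be the coordinatewise products of the final weights with $a^0,b^0$. The final weights are conditionally samples even if an earlier step failed, so $\E a_i\le1$ and $\E b_j\le1$.

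For $x\in\R^r$, put $x'=(B^0)^{1/2}V(V^*B^0V)^{-1}x$. Then $Xx'=(A^0)^{1/2}U\Sigma x$, and \eqref{eq:restrict} gives $\|x'\|^2\le2\|x\|^2$. By \eqref{eq:restrict} and property (iii) with $\lambda_0=r$,
\[
\tfrac12\|U\Sigma x\|^2\le\|Xx'\|^2\le2\|A^{1/2}U\Sigma x\|^2+2r\|x\|^2.
\]
This is the first inequality in \eqref{eq:sketch}. The second follows by symmetry.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:design}}

\begin{proof}
We treat the row design and work on the event of Lemma~\ref{lem:sketch}.

\medskip\emph{Step 1: the columns of $N$.}
We claim it is likely that $n_0\lesssim m_0/n$ and that there are $c^\circ\in\mathcal C$ and $\lambda^\circ\ge0$ with
\begin{equation}\label{eq:pool}
MM^*\preceq4NC^\circ N^*+4\lambda^\circ UU^*,\qquad\lambda^\circ\le r,\qquad\lambda^\circ\eta r/n\le1.
\end{equation}
If $\eta\le n/r^2$, this follows from \eqref{eq:sketch} with $c^\circ=(1,\dots,1)$ and $\lambda^\circ=r$.

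Otherwise, it is likely that $n_0\lesssim\eta r$. Let $p_j=\min\{1,L(\|V[j,:]\|^2\vee n^{-1})\}$, so that $n^{-1}\le p_j\le p_0$, and set
\[
c_j^\circ=\mathbf 1\{u_j\le p_j\}\,(u_j\vee n^{-1})/p_j\in[0,1].
\]
Then $(d_jc_j^\circ)_j$ is a sample with probabilities $p_j$. By Proposition~\ref{prop:sampling}, applied to $V$, it is likely that $|c^\circ|\le s$ and that \eqref{eq:pool} holds with $\lambda^\circ=0$. The algorithm does not need to know $c^\circ$.

In both cases $\E d_j\le1+\log n$. Hence it is likely that $|a|\lesssim n$, $|d|\lesssim n$ and $\tr(V^*DV)\lesssim r$.

\medskip\emph{Step 2: the noise.}
Each $w_i$ takes one of $2n+1$ values. Draw in advance the noise in row $i$ of $\wh X$ for each of these values. Proposition~\ref{prop:gauss} and a union bound over the $(2n+1)^n$ possible vectors $w$ show that it is likely that, at all times,
\begin{equation}\label{eq:Xnoise}
\|\wh X-W^{1/2}N\|\le1,\qquad\|(\wh X-W^{1/2}N)[i,:]\|^2\le n_0/n\quad\text{for all }i.
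\end{equation}
It is also likely that every entry of $\wh G-A^{1/2}N$ has square at most $L$. This matrix has at most $s$ nonzero rows, so
\begin{equation}\label{eq:Gnoise}
\|(\wh G-A^{1/2}N)C^{1/2}\|_F^2\le s^2L\lesssim r^2\le\alpha(U)\qquad\text{for all }c\in\mathcal C.
\end{equation}
Define
\[
\varphi(w)=\max_{c\in\mathcal C}\Phi(\wh GC^{1/2},W^{1/2}NC^{1/2}).
\]
This function is nonincreasing in each $w_i$. By \eqref{eq:stable} and \eqref{eq:Xnoise}, the vector $c$ chosen in an iteration satisfies $\wh\varphi(c)\ge\varphi(w)/6$.

\medskip\emph{Step 3: the benchmark.}
Let $w^\star$ be A-optimal for $U$, and let $H=U^*W^\star U$. The matrix $P^\star=A^{1/2}UH^{-1}U^*(W^\star)^{1/2}$ satisfies $P^\star(W^\star)^{1/2}N=A^{1/2}N$. Moreover,
\[
\E\|P^\star\|_F^2=\E\tr(AUH^{-1}U^*)\le\alpha(U).
\]
Using $P^\star$ in \eqref{eq:Phi}, together with \eqref{eq:Gnoise}, shows that it is likely that
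\begin{equation}\label{eq:bench}
\varphi(w^\star)\lesssim\alpha(U).
\end{equation}

\medskip\emph{Step 4: one iteration.}
Let $g_i=\|N[i,:]C^{1/2}Y\|^2$. The definition of $Y$ gives
\[
\|Y\|_F^2+\|\wh XC^{1/2}Y\|_F^2\le1,\qquad\tr(\wh GC^{1/2}Y)=\wh\varphi(c)^{1/2}.
\]
The first relation, \eqref{eq:Xnoise}, and $w_i\ge1/n$ imply
\begin{equation}\label{eq:small}
\sum_iw_ig_i\le2,\qquad\max_ig_i\le2n.
\end{equation}
Apply the Cauchy--Schwarz inequality to the second relation, in the inner product defined by $I+C^{1/2}N^*W^\star NC^{1/2}$. This gives
\begin{equation}\label{eq:large}
\tfrac16\varphi(w)\le\wh\varphi(c)\le\varphi(w^\star)\Big(1+\sum_iw_i^\star g_i\Big).
\end{equation}
Thus the scores $g_i$ always have a small average under the current design. As long as that design is poor, they have a large average under the optimal one.

The noise in $\wh N[i,:]C^{1/2}Y$ is Gaussian, with expected squared norm at most $\theta/L$. It is likely that its squared norm is at most $\theta/16$ for all rows and iterations. In that event,
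\begin{equation}\label{eq:double}
g_i\ge\theta\quad\Longrightarrow\quad w_i\text{ is doubled}\quad\Longrightarrow\quad g_i\ge\theta/16.
\end{equation}

\medskip\emph{Step 5: all iterations.}
Index the iterations by $t$, and from now on let $w$ denote the weights after the last one. By \eqref{eq:small} and \eqref{eq:double}, iteration $t$ adds at most $32/\theta_t$ to the total weight. Since $\E\sum_t1/\theta_t=\log(2n+1)$, it is likely that $\sum_t1/\theta_t\le L^2$. Then $|w|\le1+32L^2$, and no coordinate is doubled more than $\log_2(n|w|)\le L$ times.

Let $\gamma_t=\sum_iw_i^\star\mathbf 1\{g_i^{(t)}\ge\theta_t\}\in[0,1]$, and let $\bar\gamma_t$ be its conditional mean just before $\theta_t$ is drawn. By \eqref{eq:double} and the bound on the number of doublings, $\sum_t\gamma_t\le L$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t'\le t}(\bar\gamma_{t'}/2-\gamma_{t'})$ is a supermartingale. It is therefore likely that
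\[
\sum_t\bar\gamma_t\le2\sum_t\gamma_t+2L\le4L.
\]
On the other hand, $\theta_t$ is uniform on $[1,2n+1]$ and $g_i^{(t)}\le2n$, so
\[
\bar\gamma_t\ge\frac1{2n}\Big(\sum_iw_i^\star g_i^{(t)}-1\Big).
\]
There are $2n$ iterations, so one of them has $\sum_iw_i^\star g_i^{(t)}\le4L+1$. The weights never decrease. Hence \eqref{eq:large} and \eqref{eq:bench} give
\begin{equation}\label{eq:final}
\varphi(w)\le6(4L+2)\,\varphi(w^\star)\lesssim\alpha(U).
\end{equation}

The charge of $\wh G$ is $|a||d|$. The readings $\wh N$ have total charge $n|d|L\sum_t1/\theta_t$. Since weights change only by doubling, maintaining $\wh X$ has charge at most $2|w||d|nL$. Each of these is $\lesssim n^2$, and only $nn_0\lesssim m_0$ entries are touched.

\medskip\emph{Step 6: thinning.}
By \eqref{eq:stable} and \eqref{eq:Xnoise},
\[
w_iN[i,:](I+N^*WN)^{-1}N[i,:]^*\le6(\wh\tau_i+n_0/n).
\]
The right-hand sides sum to at most $12n_0$. By Proposition~\ref{prop:sampling} and Markov's inequality, it is likely that $\wt w$ has $\lesssim m_0/n$ nonzero coordinates, that $|\wt w|\lesssim1$, and that $I+N^*\wt WN\succeq\frac12(I+N^*WN)$. Multiplying the last inequality by $C^{1/2}$ on both sides and adding $I-C\succeq0$ shows that $\varphi(\wt w)\le2\varphi(w)$.

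\medskip\emph{Step 7: returning to $M$.}
Let $N^\circ=N(C^\circ)^{1/2}$. By Step 6, \eqref{eq:final} and \eqref{eq:Gnoise}, we have $\Phi(A^{1/2}N^\circ,\wt W^{1/2}N^\circ)\lesssim\alpha(U)$. The first inequality in \eqref{eq:sketch} then gives
\[
\Phi(N^\circ,\wt W^{1/2}N^\circ)\le4\Phi(A^{1/2}N^\circ,\wt W^{1/2}N^\circ)+4r\tr(V^*DV)\lesssim\alpha(U).
\]
Let $P$ attain the minimum that defines the left-hand side, so that $\|P\|_F^2\lesssim\alpha(U)$. By \eqref{eq:pool},
\[
\|(I-P\wt W^{1/2})M\|_F^2\le4\|(I-P\wt W^{1/2})N^\circ\|_F^2+8\lambda^\circ r+8\lambda^\circ\|P\|_F^2\,\|\wt W^{1/2}U\|^2.
\]
Here $\lambda^\circ r\le r^2\le\alpha(U)$ and $\lambda^\circ\|\wt W^{1/2}U\|^2\le\lambda^\circ|\wt w|\eta r/n\lesssim1$. Hence $\Phi(M,\wt W^{1/2}M)\lesssim\alpha(U)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\begin{proof}
\emph{One run.}
Work on the events of Lemmas~\ref{lem:sketch} and~\ref{lem:design}, and let $R=\wt W^{1/2}M$. It is likely that the noise in the Phase 3 reading of $R$ has norm at most $1$. Since $R$ has rank at most $r$, the singular values of that reading beyond the $r$th are then at most $1$. Consequently $\|R(I-\wh V\wh V^*)\|\le2$. Writing $M=(M-PR)+PR$, with $P$ optimal in \eqref{eq:Phi}, we obtain
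\[
\|M(I-\wh V\wh V^*)\|_F^2\le2\|M-PR\|_F^2+8\|P\|_F^2\le8\Phi(M,R)\lesssim\alpha(U).
\]
In the same way, $\|(I-\wh U\wh U^*)M\|_F^2\lesssim\alpha(V)$. Therefore $E=M-\wh U\wh U^*M\wh V\wh V^*$ satisfies $\|E\|_F^2\lesssim\alpha(M)$.

By Proposition~\ref{prop:sampling}, it is likely that $\wh U^*A'\wh U\approx_2I$ and $\wh V^*B'\wh V\approx_2I$. The formula for $\wh M$ then reproduces the component $M-E$ exactly. If $\Xi$ is the noise in $Q$, it follows that
\[
\|\wh M-(M-E)\|_F^2\le4\|A'^{1/2}EB'^{1/2}+\Xi\|_F^2.
\]
Given $\wh U$ and $\wh V$, the right-hand side has expectation at most $4\|E\|_F^2+4L^2r^2\lesssim\alpha(M)$. It is also likely that Phase 3 has charge $\lesssim n^2$ and touches $\lesssim m_0$ entries.

We have intersected a bounded number of likely events. So there is a universal constant $C_2$ such that, with probability at least $3/4$, a run has charge at most $n^2L^{C_2}$, touches at most $m_0L^{C_2}$ entries, and has squared error at most $\alpha(M)L^{C_2}$. Call such a run \emph{successful}. These bounds do not change when $M$ is multiplied by a positive scalar.

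\medskip\emph{The full algorithm.}
Multiply all answers by $\sigma'/\sigma$, where $\sigma'^2=m/(2n^2L^{C_2+1})$. Perform $L$ independent runs on the rescaled matrix. Stop a run, with output $0$, if it is about to exceed the above limit on its charge or on its touched entries. By Lemma~\ref{lem:fraction}, the number of queries is at most $m_0L^{C_2+1}+m/2$, which is at most $m$ when $C_1$ is large.

By Hoeffding's inequality, more than half of the runs are successful except with probability $e^{-L/8}\le n^{-10}$. Select the output that is the center of the smallest Frobenius ball containing more than half of the outputs. By the triangle inequality, its error is at most three times the error bound of a successful run. After undoing the scaling, its squared error is at most
\[
9\alpha(M)L^{C_2}\frac{\sigma^2}{\sigma'^2}=18L^{2C_2+1}\,\frac{\sigma^2n^2\alpha(M)}{m}.
\]

\medskip\emph{Running time.}
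Phase 1 has $t_0$ rounds, and $t_0$ is logarithmic in $n$ and in the norm of the initial reading. In Phase 2, the first formula in \eqref{eq:Phi} expresses $\wh\varphi$ as a minimum of nonnegative affine functions of $c$. It is therefore concave and nonnegative, and the optimal $P$ gives a supergradient. The ellipsoid method finds a point of $\mathcal C$ with at least half of the maximal value in $n^{O(1)}$ operations. All other steps are standard linear algebra.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In case (a) we may assume, by transposition, that $\alpha(M)=\alpha(V)$. In both cases, let $w$ be A-optimal for $U$, and let $\mathcal I$ consist of the $n'=\lceil n/2\rceil$ rows with the smallest $w_i$. Then $w_i\le2/n$ on $\mathcal I$.

Let $M'=M+\Delta V^*$, where the rows of $\Delta\in\R^{n\times r}$ vanish outside $\mathcal I$ and are independent $N(0,\Gamma)$ vectors on $\mathcal I$. With $H$ as in \eqref{eq:equiv}, we choose
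\[
\Gamma=\frac{\sigma^2n'}{m}H^{-1}\quad\text{in case (a)},\qquad\Gamma=\frac{\sigma^2nn'}{\bar\nu m}I\quad\text{in case (b)}.
\]
In both cases $\tr\Gamma\le\varepsilon^2/n$. By Markov's inequality and Proposition~\ref{prop:gauss}, except with probability $\frac19+\frac1{10}$,
\begin{equation}\label{eq:Delta}
\|\Delta\|_F\le3\varepsilon,\qquad\max_i\|\Delta[i,:]\|^2\le4\log(20n)\,\varepsilon^2/n.
\end{equation}

Let $m_{ij}$ count the queries at $(i,j)$, and put $m_i=\sum_jm_{ij}$. The rule that selects each query depends only on the past, so it contributes no factor involving $\Delta$ to the likelihood. Given the whole transcript, the rows of $\Delta$ in $\mathcal I$ are therefore independent Gaussians with inverse covariances
\[
\Lambda_i=\Gamma^{-1}+\sigma^{-2}\sum_jm_{ij}V[j,:]^*V[j,:].
\]
In case (a), the Cauchy--Schwarz inequality and \eqref{eq:equiv} give
\[
\tr\Lambda_i^{-1}\ge\frac{(\tr H^{-1})^2}{\tr(H^{-1}\Lambda_iH^{-1})}\ge\frac{\sigma^2\alpha(V)}{m/n'+m_i}.
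\]
By convexity, $\sum_{i\in\mathcal I}\tr\Lambda_i^{-1}\ge\sigma^2\alpha(V)n'^2/(2m)\ge\varepsilon^2/8$.

In case (b), Markov's inequality gives $\sum_{i\in\mathcal I}\tr\Lambda_i\le11r\bar\nu m/(\sigma^2n)$, except with probability $\frac1{10}$. In that event,
\[
\sum_{i\in\mathcal I}\tr\Lambda_i^{-1}\ge\frac{(n'r)^2}{\sum_{i\in\mathcal I}\tr\Lambda_i}\ge\frac{\varepsilon^2}{44}.
\]

We have $\|\wh M-M'\|_F\ge\|(\wh M-M)V-\Delta\|_F$. Apply the last bound of Proposition~\ref{prop:gauss} to the posterior, with $\delta=1/100$. The probability that \eqref{eq:Delta} holds and that $\|\wh M-M'\|_F^2\ge\varepsilon^2/4400$ is at least
\[
1-\tfrac19-\tfrac1{10}-\tfrac1{10}-\tfrac{\sqrt e}{10}>\tfrac12.
\]
Some fixed $\Delta$ satisfying \eqref{eq:Delta} therefore has the required property.

Now suppose $\sigma_r\ge6\varepsilon$. Then $M'=U'\Sigma V^*$, where $U'=U+\Delta\Sigma^{-1}$ and $\|\Delta\Sigma^{-1}\|\le1/2$. So $\frac14I\preceq U'^*U'\preceq\frac94I$, and $M'$ has rank $r$ and the same row space as $M$. Its row scores are at most $(4n/r)\|U'[i,:]\|^2\le8\mu_i+\log(20n)$.

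Finally, let $w_i'=(w_i+1/n)/2$. Since $w_i\le2/n$ on the support of $\Delta$,
\[
U^*WU\preceq2U'^*WU'+n^{-1}I\preceq8U'^*W'U'.
\]
The value of the design $w'$ for the column space of $M'$ is thus
$\tr\big((U'^*W'U')^{-1}U'^*U'\big)\le18\alpha(U)$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:hub}}

\begin{proof}
The uniform design on the $r$ orthogonal rows has $H=(\eta/n)I$ and value $rn/\eta$. This is optimal by Proposition~\ref{prop:design}. If $\sum_j\nu_j^2\le3n$, then by \eqref{eq:nubar} we may take $\bar\nu=2$ in Theorem~\ref{thm:lower}(b) for both sampling schemes.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:budget}}

\begin{proof}
Suppose first that $m<rn$. Let the columns of $V$ be the normalized indicators of $r$ disjoint sets of size $\lfloor n/r\rfloor$, so that its scores are at most $2$. Let $M=h(V+\delta\Delta)V^*$, where $\Delta\in\R^{n\times r}$ is standard Gaussian. Choose $\delta>0$ so small that $M$ has rank $r$ and coherence at most $4$ with probability at least $0.9$. The queries span fewer than $rn$ directions, so the posterior covariance of $MV$ retains the eigenvalue $h^2\delta^2$. By Proposition~\ref{prop:gauss}, the probability of an error at most $\rho$ tends to zero as $h\to\infty$.

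Now suppose that $m\le r^2\eta^2/256$. Put $k=\lceil n/(\eta r)\rceil\le2n/(\eta r)$, and let $M_0$ consist of $r-1$ diagonal $k\times k$ blocks of ones. At least $n/2$ rows and $n/2$ columns are unused, and they contain at least $(\eta r/8)^2\ge4m$ disjoint $k\times k$ blocks. When the algorithm is run on $M_0$, one of these blocks is queried with probability at most $1/4$. Fill that block with the value $h$. The new matrix has rank $r$ and coherence at most $\eta$. Under the natural coupling, the output is unchanged with probability at least $3/4$. The claim follows on letting $h\to\infty$.
\end{proof}

\section{Related Work}\label{sec:related}

Leveraged sampling and its two-phase version were introduced by Chen, Bhojanapalli, Sanghavi and Ward \cite{CBSW}. Our starting point is the analysis of the two-phase version in \cite{EWW}, and in particular its observation that locating a few important rows can be much cheaper than completing the matrix. Hariri \cite{Har} recently determined the noiseless sample complexity of nonadaptive designs when the scores are known. We make no claim of novelty for the noiseless count $rn+r^2\eta^2$ by itself. Up to logarithms, it is attained by reading a random submatrix and then $r$ rows and $r$ columns.

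For uniform sampling with noise, \cite{KLT,NW} obtain \eqref{eq:uniform} up to logarithms, with $\sigma$ replaced by the larger of $\sigma$ and a bound on the entries. The rate with $\sigma$ itself is obtained in \cite{CCFMY} under assumptions on incoherence, conditioning and signal strength. Krishnamurthy and Singh \cite{KS} use adaptivity to remove assumptions on the row space. Mak and Xie \cite{MX} select noisy entries by a Bayesian maximum entropy rule.

The closest noisy result that we know is due to Stojanovic, Jedra and Proutiere \cite{SJP}. They estimate leverage scores from uniform samples and then sample a cross of rows and columns repeatedly. Their guarantee is entrywise, so it is not directly comparable to ours. It depends on the spikiness and on the fourth power of the condition number, and their first phase requires $\sigma_r$ to exceed the spectral noise level of uniform sampling. We are not aware of earlier work that identifies the optimal adaptive error at each matrix, or that attains an error decreasing with the coherence.

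Several of our tools have classical sources. A-optimal design goes back to Elfving \cite{Elf}, and designs that depend on the unknown parameter go back to Chernoff \cite{Che}. Phase 2 draws on multiplicative algorithms for optimal design \cite{STT} and on Clarkson's doubling of violated constraints \cite{Cla}. In those works the design vectors are known, whereas here every look at them uses part of the budget. The random thresholds in Phases 1 and 2 adapt the precision sampling of Andoni, Krauthgamer and Onak \cite{AKO}. Refining leverage scores iteratively, and along a decreasing sequence of ridges, is a technique from \cite{LMP,KLMMS}. The use of a prior to bound the error of adaptive measurements is standard; see for example \cite{ACD}.

\end{document}
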